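\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Semidefinite Constraints for Which Noncriticality\\
Implies the Error Bound for Every Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

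\begin{document}
\maketitle

\begin{abstract}
In nonlinear programming, a multiplier is noncritical if and only if the Karush--Kuhn--Tucker (KKT) system has a local Lipschitz error bound, whatever the constraints are. We determine the semidefinite constraints for which this remains true for every objective. For one $C^2$ matrix inequality at a fixed feasible point, with no constraint qualification, the answer depends only on the range $\cL$ of the Jacobian compressed to the kernel of the constraint matrix. The equivalence holds for all $C^2$ objectives if and only if the point is nondegenerate, or $\cL$ is spanned by one positive definite matrix, or $\cL$ has no nonzero positive semidefinite element. The necessity of this list is new. We also classify the constraints for which the second order sufficient condition at a multiplier always gives the error bound. Under the Robinson constraint qualification, this happens exactly when $\cL$ is congruent to a space of block arrow matrices. Outside each list, some objective satisfying the corresponding hypothesis has a primal error of order at least $\|p\|^{2/3}$ along a family of perturbations $p$. Finally, an affine constraint has the equivalence for all objectives and all constant terms if and only if the range of its linear part is congruent to one of four standard spaces or to one of three sporadic spaces, of orders $2$, $3$ and $4$.
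\end{abstract}

\section{Introduction}
Let $f:\R^n\to\R$ and $G:\R^n\to S^m$ be twice continuously differentiable, where $S^m$ is the space of real symmetric matrices of order $m$. We study the semidefinite programming (SDP) problem
\begin{equation}\label{sdp}
\min\ f(x)\quad{\rm s.t.}\quad G(x)\in S^m_+ .
\end{equation}
With $L(x,y)=f(x)+\ip{y}{G(x)}$, its canonically perturbed KKT system is
\begin{equation}\label{kkt}
\nabla_xL(x,y)=p_1,\qquad y\in N(G(x)+p_2;S^m_+),\qquad p=(p_1,p_2)\in\R^n\times S^m .
\end{equation}
Let $\Lambda(\bar x)$ be the set of multipliers at a feasible point $\bar x$ for $p=0$, and let $\bar y\in\Lambda(\bar x)$. The \emph{error bound} holds at $(\bar x,\bar y)$ if, for some $\kappa>0$,
\begin{equation}\label{eb}
\|x-\bar x\|+\dist(y,\Lambda(\bar x))\le\kappa\|p\|
\end{equation}
for all solutions $(x,y,p)$ of \eqref{kkt} near $(\bar x,\bar y,0)$. This is equivalent to the usual estimate by the natural residual \cite[Theorem 3.1]{LP}. The \emph{error bound for the $x$-part} is the weaker estimate
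\begin{equation}\label{ebx}
\|x-\bar x\|\le\kappa\|p\|.
\end{equation}

For nonlinear programming (NLP), the error bound follows from the second order sufficient condition at $\bar y$ \cite{HG}, and it is equivalent to the noncriticality of $\bar y$ \cite[Chapter 1]{IS}. Nothing is required of the constraints. This is the basis of the fast local convergence of stabilized Newton methods on degenerate problems \cite[Chapter 7]{IS}.

Zhang and Zhang \cite{ZZ} defined noncritical multipliers for \eqref{sdp} and asked whether the equivalence survives. They showed that \eqref{ebx} implies noncriticality and, following Cui, Sun and Toh \cite{CST}, proposed additional assumptions for the converse. Further sufficient conditions were found by Liu and Pan \cite{LP} and by Mordukhovich and Sarabi \cite{MS}. The latter assume calmness of the multiplier mapping and closedness of a linear image of a cone. Some assumption is needed. In Example 4.54 of Bonnans and Shapiro \cite{BS}, the objective is strongly convex, the constraint is linear, and the solution moves by an amount of order $\|p\|^{2/3}$.

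The closest work is that of Zheng and Ding \cite{ZD}. They study a joint error bound for the feasibility and complementarity conditions, without stationarity. It leads them to a spanning condition on $G'(\bar x)$, under which the assumptions of \cite{MS} hold. They also show that this condition splits into three alternatives \cite[Theorem 3.6]{ZD}.

These results supply sufficient conditions for the NLP theory to carry over. We ask for the weakest ones, as Gould and Tolle \cite{GT} did for the existence of multipliers. \emph{For which constraints is noncriticality equivalent to the error bound, whatever the objective? For which constraints does the second order sufficient condition always imply the error bound?} We answer both questions for problem \eqref{sdp}. Let the $q$ columns of $P$ be an orthonormal basis of $\ker G(\bar x)$, and put
\begin{equation}\label{L}
A\xi:=P^T(G'(\bar x)\xi)P,\qquad \cL:=\rge A\subseteq S^q .
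\end{equation}
Constraint nondegeneracy means that $\cL=S^q$. The Robinson constraint qualification (RCQ) means that $\cL$ contains a positive definite matrix.

The second question is answered by Theorem \ref{thm:sosc}. Under the RCQ, the answer is that $\cL$ must be congruent to a \emph{block arrow space}
\begin{equation}\label{arrow}
\left\{\begin{bmatrix}X&B\\B^T&tI_\ell\end{bmatrix}:X\in S^{q-\ell},\ B\in\R^{(q-\ell)\times\ell},\ t\in\R\right\},\qquad 1\le\ell\le q .
\end{equation}
Every other constraint satisfying the RCQ is, for some objective, at least as unstable as the Bonnans--Shapiro example. The proof rests on a rigidity theorem for subspaces of symmetric matrices (Theorem \ref{thm:rigid}), which needs no constraint qualification.

The first question is answered by Theorem \ref{thm:nc}: $\cL$ must be $S^q$, or a line spanned by a positive definite matrix, or a subspace meeting $S^q_+$ only at the origin. These are the alternatives of \cite[Theorem 3.6]{ZD} for the zero multiplier, and their sufficiency is essentially contained in \cite{MS,ZD}. We prove that there are no other cases. For affine $G$ with an arbitrary constant term, the list shrinks to four standard spaces and three sporadic ones (Theorem \ref{thm:affine}). The largest sporadic space is the real form of the span of the Pauli matrices.

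Section 2 collects definitions and reduces the problem to the kernel of $G(\bar x)$. Section 3 proves the rigidity theorem. Section 4 contains the two classifications at a fixed point, Section 5 treats affine constraints, and Section 6 concludes.

\section{Preliminaries}
Matrices carry the trace inner product and the Frobenius norm. We write PSD for positive semidefinite and PD for positive definite. A \emph{PD line} is the span of one PD matrix. Subspaces $\cL$ and $T\cL T^T$, with $T$ nonsingular, are \emph{congruent}.

Let $\cL\subseteq S^q$ and $V\subseteq\R^q$ be subspaces. We denote by $B|_V$ the restriction of the quadratic form $B$ to $V$, and we put
\[
\cL|_V:=\{B|_V:B\in\cL\},\qquad \cL_V:=\{B\in\cL:\rge B\subseteq V\}.
\]
Both are regarded as spaces of symmetric matrices on $V$. As such,
\begin{equation}\label{dual}
(\cL|_V)^\perp=(\cL^\perp)_V,\qquad(\cL_V)^\perp=\cL^\perp|_V .
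\end{equation}
Two elementary facts will be used repeatedly.
\begin{description}
\item[(F1)] $\cL$ has no nonzero PSD element if and only if $\cL^\perp$ has a PD element.
\item[(F2)] If $\cL$ has a PD element and $\dim\cL\ge2$, then $\cL$ has a nonzero singular PSD element.
\end{description}

From now on $G$ and the feasible point $\bar x$ are fixed. An \emph{objective} is any $C^2$ function $f$ defined near $\bar x$. The following notions are those of \cite{ZZ}.

\begin{definition}
A multiplier $\bar y\in\Lambda(\bar x)$ is \emph{critical} if there are $\xi\ne0$ and $\eta$ such that $\nabla^2_{xx}L(\bar x,\bar y)\xi+G'(\bar x)^*\eta=0$ and $(G'(\bar x)\xi,\eta)$ is tangent to the graph of $N(\cdot;S^m_+)$ at $(G(\bar x),\bar y)$. Otherwise it is \emph{noncritical}. It satisfies the \emph{second order sufficient condition} (SOSC) if
\begin{equation}\label{sosc}
\ip{\xi}{\nabla^2_{xx}L(\bar x,\bar y)\xi}-2\ip{\bar y}{(G'(\bar x)\xi)G(\bar x)^\dagger(G'(\bar x)\xi)}>0
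\end{equation}
for all $\xi\neq0$ in the critical cone $C:=\{\xi:A\xi\succeq0,\ f'(\bar x)\xi=0\}$.
\end{definition}

We use the standard reduction by the Schur complement \cite{BS}. Choose coordinates in which $\bar x=0$ and $G(0)=\diag(G_0,0)$ with $G_0\succ0$. For $M$ near $G(0)$ put
\[
R(M):=\begin{bmatrix}-M_{11}^{-1}M_{12}\\I_q\end{bmatrix},\qquad \Xi(M):=R(M)^TMR(M),\qquad g:=\Xi\circ G .
\]
Then $g$ is $C^2$, $g(0)=0$ and $g'(0)=A$. The reduced system is
\begin{equation}\label{red}
\nabla f(x)-g'(x)^*Y=p_1,\qquad 0\preceq Y\perp g(x)+p_2\succeq0 .
\end{equation}
The multipliers at $\bar x$ are the matrices $-\diag(0,Y)$ with $Y$ in
\[
\Lambda:=\{Y\succeq0:A^*Y=\nabla f(0)\}.
\]
For $\bar y=-\diag(0,\bar Y)$, let $Q$ be the Hessian of $f-\ip{\bar Y}{g}$ at $0$. Note that $C=\{\xi:0\preceq A\xi\perp\bar Y\}$. Empty blocks are allowed throughout, and the case $q=0$ counts as nondegenerate.

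\begin{lemma}\label{lem:red}
Let $\bar y=-\diag(0,\bar Y)\in\Lambda(\bar x)$.
\begin{description}
\item[(a)] Each of \eqref{eb} and \eqref{ebx} holds if and only if the corresponding estimate holds for the solutions of \eqref{red} near $(0,\bar Y,0)$. Solutions of \eqref{red} tending to $(0,\bar Y,0)$ give solutions of \eqref{kkt} tending to $(\bar x,\bar y,0)$, with the same $x$, the same $\|p\|$, and $\dist(y,\Lambda(\bar x))\ge\dist(Y,\Lambda)$.
\item[(b)] $\bar y$ is critical if and only if there are $\xi\in C\setminus\{0\}$ and $\eta\in S^q$ with
\begin{equation}\label{crit}
Q\xi=A^*\eta,\qquad\ip{\eta}{A\xi}=0,\qquad\eta|_{\ker\bar Y}\succeq0 .
\end{equation}
\item[(c)] The SOSC means that $\ip{\xi}{Q\xi}>0$ on $C\setminus\{0\}$.
\item[(d)] Each of the SOSC and \eqref{ebx} implies that $\bar y$ is noncritical.
\end{description}
\end{lemma}

\begin{proof}
We have $\Xi'(M)H=R(M)^THR(M)$. Moreover, $y\in N(M;S^m_+)$ if and only if $y=-R(M)YR(M)^T$ with $0\preceq Y\perp\Xi(M)\succeq0$. Hence a solution of \eqref{kkt} gives a solution of \eqref{red} with the same $x$, with $Y=-y_{22}$, and with a parameter of size $O(\|p\|)$. Conversely, a solution of \eqref{red} gives a solution of \eqref{kkt} with $y=-R(G(x))YR(G(x))^T$ and parameter $(p_1,\diag(0,p_2))$. In both directions,
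\begin{equation}\label{yY}
y=-\diag(0,Y)+O(\|x\|+\|p\|).
\end{equation}
This proves (a).

By the definition of the tangent cone and Taylor's formula, $\bar y$ is critical if and only if \eqref{kkt} has solutions $(x^k,y^k,p^k)\to(0,\bar y,0)$ with $x^k\ne0$, $p^k=o(\|x^k\|)$ and $y^k-\bar y=O(\|x^k\|)$. Such a sequence is excluded by \eqref{ebx}. By \eqref{yY}, it exists if and only if \eqref{red} has a sequence of the same kind. The tangent cone to $\{(X,Y):0\preceq X\perp Y\succeq0\}$ at $(0,\bar Y)$ consists of the pairs $(H,\eta)$ with $0\preceq H\perp\bar Y$, $\eta|_{\ker\bar Y}\succeq0$ and $\ip{H}{\eta}=0$; see \cite[Corollary 3.1]{WZZ} or \cite[Proposition 2.1]{ZD}. This gives (b).

Differentiating the Schur complement twice shows that the left side of \eqref{sosc} is $\ip{\xi}{Q\xi}$, which is (c). Finally, \eqref{crit} implies $\ip{\xi}{Q\xi}=0$. This completes (d).
\end{proof}

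\section{Flexible subspaces of symmetric matrices}
In this section $\cL$ is an arbitrary subspace of $S^q$.

\begin{definition}
A PSD matrix $S\in\cL$ is \emph{movable} in $\cL$ if
\[
Z\in\cL^\perp,\quad SZS=0\quad\Longrightarrow\quad ZS=0 .
\]
The subspace $\cL$ is \emph{flexible} if all its PSD elements are movable.
\end{definition}

Both notions are invariant under congruence. Partition matrices according to $\R^q=\rge S\oplus\ker S$. Then $S$ is movable if and only if $Z_{11}=0$ implies $Z_{12}=0$ for $Z\in\cL^\perp$. A matrix violating this implication is a special case of the excluded matrices by which Pataki \cite{Pat} recognizes a single badly behaved semidefinite system. Here we exclude such matrices for all $S$ at once.

\begin{lemma}\label{lem:lift}
Let $S$ be movable in $\cL$, and use the above partition.
\begin{description}
\item[(a)] There is a linear map $\phi$ such that $\left[\begin{smallmatrix}\phi(b)&b\\b^T&0\end{smallmatrix}\right]\in\cL$ for all $b$. There is $c_0$ such that $\|Z_{12}\|\le c_0\|Z_{11}\|$ for all $Z\in\cL^\perp$.
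\item[(b)] If $B\in\cL$, then $\diag(B',B_{22})\in\cL$ for some $B'\succ0$.
\end{description}
\end{lemma}

\begin{proof}
By movability there is a linear map $\psi$ with $Z_{12}=\psi(Z_{11})$ on $\cL^\perp$. This gives the inequality, and we can take $\phi=-2\psi^*$. For (b), subtract from $B$ the matrix in (a) with $b=B_{12}$, and add a large multiple of $S$.
\end{proof}

Let $U$ be the sum of the ranges of the elements of $\cL^\perp$. We call $\cM:=\cL|_U$ the \emph{core} of $\cL$. We have $\cL=\{B\in S^q:B|_U\in\cM\}$, so $\cL$ is obtained by bordering its core with free rows and columns. The space $\cM^\perp$ is $\cL^\perp$ regarded on $U$, and its elements have no common nonzero null vector in $U$.

\begin{theorem}[rigidity]\label{thm:rigid}
A subspace is flexible if and only if the PSD elements of its core $\cM$ form either $\{0\}$ or a single ray whose generator is movable in $\cM$.
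\end{theorem}

\begin{proof}
Let $S=FF^T\in\cL$, and split $F$ into row blocks $F_1,F_2$ according to $U^\perp\oplus U$. Then $S|_U=F_2F_2^T$. For $Z=\diag(0,Z')\in\cL^\perp$, the equation $SZS=0$ means $F_2^TZ'F_2=0$, and $ZS=0$ means $Z'F_2=0$. So $S$ is movable in $\cL$ if and only if $S|_U$ is movable in $\cM$. Every PSD element of $\cM$ has the form $S|_U$. Thus $\cL$ is flexible if and only if $\cM$ is, and the stated condition is sufficient.

For necessity we may assume that $\cL=\cM$ is flexible. Suppose that it has two linearly independent PSD elements.

\emph{Step 1: a minimal configuration.} Let $S\in\cL$ be a nonzero PSD matrix of the least possible rank $r$, and let $W=\rge S$. If $S=ww^T$, then $w^TZw=0$, and hence $Zw=0$, for all $Z\in\cL^\perp$. This is impossible in a core, so $r\ge2$. By (F2),
\begin{equation}\label{ray}
\cL_{\rge S'}=\R S'\quad\text{for every PSD }S'\in\cL\text{ of rank }r .
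\end{equation}
Adding to $S$ a PSD element independent of it therefore enlarges the range. Let $W_1$ be minimal among the ranges of PSD elements that strictly contain $W$. Put $\cL_1:=\cL_{W_1}$ and $s:=\dim W_1-r\geq1$. By \eqref{dual}, $\cL_1$ is a flexible subspace of $S^{r+s}$.

Partition according to $W$ and its orthogonal complement in $W_1$. The lower right blocks of the elements of $\cL_1$ include a PD matrix. They include no nonzero singular PSD matrix, by Lemma \ref{lem:lift}(b) and the minimality of $W_1$. By (F2) they form a PD line. After a block diagonal congruence, this line is $\R I_s$ and $S=\diag(I_r,0)$. Lemma \ref{lem:lift} and \eqref{ray} now give, for some $H\in S^r$,
\begin{equation}\label{L1}
\cL_1=\left\{\begin{bmatrix}aI_r+\phi(b)+cH&b\\b^T&cI_s\end{bmatrix}:a,c\in\R,\ b\in\R^{r\times s}\right\},\qquad\dim\cL_1=rs+2 .
\end{equation}

\emph{Step 2: the case $s=1$.} Here we use the topological argument of Barvinok \cite{Bar}, whose rank theorem is also used in \cite{ZD}. The PSD elements of $\cL_1$ with trace one form a compact convex set of dimension $r+1$. Its relative boundary is homeomorphic to the $r$-sphere and consists of singular matrices. By the choice of $r$, each has a one-dimensional kernel. By \eqref{ray}, different matrices have different kernels. Taking kernels thus maps the $r$-sphere continuously and injectively into $\R P^r$. The image is compact, and it is open by invariance of domain. So the map is a homeomorphism. This is impossible, because for $r\ge2$ the sphere is simply connected and $\R P^r$ is not.

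\emph{Step 3: the case $s\ge2$.} Let $J\in\R^{r\times s}$ have ones on its main diagonal and zeros elsewhere. By the implicit function theorem, for small $\varepsilon>0$ the equation
\[
D^2=I_r+\varepsilon\phi(DJ)+\varepsilon^2H
\]
has a symmetric solution $D$ that tends to $I_r$ as $\varepsilon\downarrow0$. By \eqref{L1},
\[
S_\varepsilon:=\begin{bmatrix}D^2&\varepsilon DJ\\\varepsilon J^TD&\varepsilon^2I_s\end{bmatrix}\in\cL_1 .
\]
The Schur complement of $D^2$ is $\varepsilon^2(I_s-J^TJ)$. Hence $S_\varepsilon$ is PSD of rank $\rho:=\max\{r,s\}$. Its kernel consists of the vectors $(u,v)$ with $J^TJv=v$ and $u=-\varepsilon D^{-1}Jv$. For small $\varepsilon$ these vectors satisfy
\begin{equation}\label{uv}
\tfrac12\varepsilon\|v\|\le\|u\|\le2\varepsilon\|v\| .
\end{equation}
Since $\min\{r,s\}\ge2$, the orthogonal complement of $\cL_1$ in $S^{r+s}$ has dimension
\[
\binom{r+1}{2}+\binom{s+1}{2}-2>\binom{\rho+1}{2}.
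\]
So it contains some $Z\ne0$ with $S_\varepsilon ZS_\varepsilon=0$. As $S_\varepsilon$ is movable, all columns of $Z$ lie in $\ker S_\varepsilon$. By \eqref{uv},
\[
\|Z_{11}\|\le2\varepsilon\|Z_{12}\|,\qquad\tfrac12\varepsilon\|Z_{22}\|\le\|Z_{12}\| .
\]
Movability of $S$ gives $\|Z_{12}\|\le c_0\|Z_{11}\|$, with $c_0$ independent of $\varepsilon$. If $2c_0\varepsilon<1$, these three inequalities force $Z=0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:arrow}
Let $\cL\subseteq S^q$, $q\ge1$, contain a PD matrix. The following are equivalent:
\begin{description}
\item[(i)] $\cL$ is flexible;
\item[(ii)] $\cL$ is congruent to a block arrow space \eqref{arrow};
\item[(iii)] $\cL^\perp=\{Z:\rge Z\subseteq V,\ \ip{E}{Z}=0\}$ for some subspace $V$ and some $E\succ0$.
\end{description}
\end{corollary}

\begin{proof}
If $\cL=S^q$, all three hold. Otherwise the core has a PD element. A PD element is always movable. So, by Theorem \ref{thm:rigid} and (F2), $\cL$ is flexible if and only if its core is a PD line. Both (ii) and (iii) restate this.
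\end{proof}

The next lemma takes the place of Hoffman's lemma. Its proof is one step of facial reduction, as in Sturm \cite{Stu}. Movability removes the square root that such a step usually costs.

\begin{lemma}\label{lem:hof}
Let $\cL=\rge A$ be flexible, let $\bar Y\succeq0$, and let $\Lambda=(\bar Y+\cL^\perp)\cap S^q_+$. Then, uniformly for $Y$ in bounded subsets of $S^q_+$,
\[
\dist(Y,\Lambda)=O(\|A^*(Y-\bar Y)\|).
\]
\end{lemma}

\begin{proof}
Let $S$ have maximal rank among the PSD elements of $\cL$ orthogonal to $\bar Y$. Put $N=\ker S$ and partition as before, so that $\bar Y=\diag(0,\bar Y_{22})$. We claim that $\bar Y+(\cL^\perp)_N$ contains a matrix $\widehat Y$ with $\widehat Y_{22}\succ0$. Otherwise, separation and \eqref{dual} give $B\in\cL$ with $0\ne B_{22}\succeq0$ and $\ip{B_{22}}{\bar Y_{22}}=0$. Then Lemma \ref{lem:lift}(b) contradicts the choice of $S$.

Put $\delta=\|A^*(Y-\bar Y)\|$. There is $Z\in\cL^\perp=\ker A^*$ with $Y=\bar Y+Z+O(\delta)$. Since $\ip{S}{Y}=O(\delta)$ and $Y\succeq0$, we have $Y_{11}=O(\delta)$, and so $Z_{11}=O(\delta)$. By movability, the kernel of $Z\mapsto Z_{11}$ on $\cL^\perp$ is $(\cL^\perp)_N$. Hence some $Y'\in\bar Y+(\cL^\perp)_N$ satisfies $Y'-Y=O(\delta)$. The negative eigenvalues of $Y'_{22}$ are $O(\delta)$. Therefore $(Y'+\theta\widehat Y)/(1+\theta)\in\Lambda$ for some $0\le\theta=O(\delta)$, and this matrix is within $O(\delta)$ of $Y$.
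\end{proof}

\section{Error bounds for all objectives}
We return to problem \eqref{sdp}, with $A$ and $\cL$ as in \eqref{L}. The first lemma serves for sufficiency. It uses the limiting argument familiar from \cite{ZZ,LP,MS}.

\begin{lemma}\label{lem:limit}
Let $\cL$ be flexible, and suppose that \eqref{eb} fails at $(\bar x,\bar y)$. Then there are $\xi\in C\setminus\{0\}$ and $\eta$ with $Q\xi=A^*\eta$ and $\ip{\eta}{A\xi}=0$. If $\Lambda=\{\bar Y\}$, we can also require $\eta|_{\ker\bar Y}\succeq0$.
\end{lemma}

\begin{proof}
For solutions of \eqref{red} tending to $(0,\bar Y,0)$ we have
\begin{equation}\label{exp}
Qx-A^*(Y-\bar Y)=p_1+o(\|x\|).
\end{equation}
Lemma \ref{lem:hof} gives $\dist(Y,\Lambda)=O(\|x\|+\|p\|)$. So the estimate for the $x$-part must fail. Thus there are solutions $(x^k,Y^k,p^k)\to(0,\bar Y,0)$ with $t_k:=\|x^k\|>0$ and $p^k=o(t_k)$.

Let $\widehat Y^k$ be the projection of $Y^k$ onto $\Lambda$. Along a subsequence,
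\[
x^k/t_k\to\xi\ne0,\qquad\eta^k:=(Y^k-\widehat Y^k)/t_k\to\eta,\qquad H^k:=(g(x^k)+p_2^k)/t_k\to A\xi .
\]
From $0\preceq H^k\perp Y^k$ we get $\xi\in C$. From \eqref{exp} and $A^*\widehat Y^k=A^*\bar Y$ we get $Q\xi=A^*\eta$. Moreover, $\ip{\widehat Y^k}{A\xi}=\ip{\bar Y}{A\xi}=0$, and therefore
\[
t_k\ip{\eta^k}{A\xi}=\ip{Y^k}{A\xi}\ge0,\qquad t_k\ip{\eta^k}{H^k}=-\ip{\widehat Y^k}{H^k}\le0 .
\]
Hence $\ip{\eta}{A\xi}=0$. If $\widehat Y^k=\bar Y$, then $\eta^k|_{\ker\bar Y}\succeq0$, and this passes to the limit.
\end{proof}

The second lemma produces the counterexamples.

\begin{lemma}\label{lem:bad}
Let $\bar Y\succeq0$, $Z\in\cL^\perp$, $D\in S^q$, $Q\in S^n$ and $\xi\in\R^n$, with $Q\xi=A^*D$. Suppose that for small $t>0$ there are matrices $0\preceq X_t\perp Y_t\succeq0$ with
\begin{equation}\label{curves}
X_t=t^2A\xi+O(t^3),\qquad Y_t=\bar Y+tZ+t^2D+O(t^3).
\end{equation}
Put $f(x):=\ip{\bar Y}{g(x)}+\frac12\ip{x}{Qx}$. Then $\bar Y\in\Lambda$, the Hessian of $f-\ip{\bar Y}{g}$ is $Q$, and $(t^2\xi,Y_t)$ solves \eqref{red} with $p=O(t^3)$.
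\end{lemma}

\begin{proof}
The first two assertions are clear. Take $p_2=X_t-g(t^2\xi)$, which is $O(t^3)$. Since $g'(t^2\xi)=A+O(t^2)$ and $A^*Z=0$,
\[
p_1=t^2Q\xi-g'(t^2\xi)^*(Y_t-\bar Y)=t^2(Q\xi-A^*D)+O(t^3)=O(t^3).\qedhere
\]
\end{proof}

\begin{theorem}[error bound from the SOSC]\label{thm:sosc}
Let $G$ be $C^2$ and let $\bar x$ be feasible. The following are equivalent:
\begin{description}
\item[(i)] for every objective, \eqref{eb} holds at every multiplier satisfying the SOSC;
\item[(ii)] for every objective, \eqref{ebx} holds at every multiplier satisfying the SOSC;
\item[(iii)] the PSD elements of the core of $\cL$ form either $\{0\}$ or a single ray whose generator is movable in the core.
\end{description}
If the RCQ holds and $q\geq 1$, they are also equivalent to:
\begin{description}
\item[(iv)] $\cL$ is congruent to a block arrow space \eqref{arrow}.
\end{description}
If {\rm(iii)} fails, there are an objective that is strongly convex near $\bar x$, a multiplier $\bar y$ satisfying the SOSC, a constant $c>0$, and solutions $(x_t,y_t,p_t)$ of \eqref{kkt} tending to $(\bar x,\bar y,0)$ as $t\downarrow0$, such that
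\[
\|p_t\|=O(t^3),\qquad\|x_t-\bar x\|\ge ct^2,\qquad\dist(y_t,\Lambda(\bar x))\ge ct .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:rigid}, (iii) says that $\cL$ is flexible. Under the RCQ, so does (iv), by Corollary \ref{cor:arrow}. If $\cL$ is flexible and \eqref{eb} fails, Lemma \ref{lem:limit} gives $\xi\in C\setminus\{0\}$ with $\ip{\xi}{Q\xi}=0$. Thus (iii) implies (i). Clearly (i) implies (ii). It remains to prove the last assertion, which also shows that (ii) implies (iii).

Let $S=A\xi_0\succeq0$ be not movable, and partition according to $\rge S\oplus\ker S$. There is $Z\in\cL^\perp$ with $Z_{11}=0$ and $b:=Z_{12}\ne0$. Put $\bar Y=\diag(0,I)$, $D=\diag(bb^T,0)$, $K_t=I+tZ_{22}$, and
\begin{equation}\label{Yt}
Y_t:=\begin{bmatrix}t^2bK_t^{-1}b^T&tb\\tb^T&K_t\end{bmatrix},\qquad
F_t:=\begin{bmatrix}I\\-tK_t^{-1}b^T\end{bmatrix}.
\end{equation}
For small $t$ we have $Y_t\succeq0$ and $Y_tF_t=0$, and $Y_t$ has the expansion in \eqref{curves}.

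The vector $v:=A^*D$ satisfies $\ip{v}{\xi_0}=\ip{bb^T}{S_{11}}>0$. Hence
\[
Q_0:=\frac{vv^T}{\ip{v}{\xi_0}}+I-\frac{\xi_0\xi_0^T}{\|\xi_0\|^2}
\]
is PD, and $Q_0\xi_0=v$. For $\mu>0$, apply Lemma \ref{lem:bad} with $Q=\mu Q_0$, $\xi=\xi_0/\mu$ and $X_t=t^2F_tS_{11}F_t^T/\mu$. The SOSC holds because $Q\succ0$. For large $\mu$, the objective is strongly convex near $0$.

Every $Y\in\Lambda$ satisfies $\ip{Y}{S}=\ip{\bar Y}{S}=0$, and so $Y_{12}=0$. Thus $\dist(Y_t,\Lambda)\ge t\|b\|$. Lemma \ref{lem:red}(a) transfers these solutions to \eqref{kkt}.
\end{proof}

We now turn to the question of \cite{ZZ}.

\begin{theorem}[error bound from noncriticality]\label{thm:nc}
Let $G$ be $C^2$ and let $\bar x$ be feasible. The following are equivalent:
\begin{description}
\item[(i)] for every objective and every multiplier, noncriticality, \eqref{eb} and \eqref{ebx} are equivalent;
\item[(ii)] for every objective, \eqref{ebx} holds at every noncritical multiplier;
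\item[(iii)] $\cL=S^q$, or $\cL$ is a PD line, or $\cL\cap S^q_+=\{0\}$.
\end{description}
If {\rm(iii)} fails, there are an objective, a noncritical multiplier $\bar y$, a constant $c>0$, and solutions $(x_t,y_t,p_t)$ of \eqref{kkt} tending to $(\bar x,\bar y,0)$ as $t\downarrow0$, such that $\|p_t\|=O(t^3)$ and $\|x_t-\bar x\|\ge ct^2$.
\end{theorem}

\begin{proof}
Assume (iii). Then $\cL$ is flexible. By Lemma \ref{lem:red}(d), to prove (i) it suffices to show that $\bar y$ is critical whenever \eqref{eb} fails. Take $(\xi,\eta)$ from Lemma \ref{lem:limit}. If $\cL=S^q$, or if $\cL$ is a PD line and $\bar Y=0$, then $\Lambda=\{\bar Y\}$ and \eqref{crit} holds. In the remaining cases some $Z\in\cL^\perp$ is PD on $\ker\bar Y$. For $\cL=\R E$ take $Z=I-(\tr E/\ip{E}{\bar Y})\bar Y$, and for $\cL\cap S^q_+=\{0\}$ use (F1). Adding a large multiple of $Z$ to $\eta$ gives \eqref{crit}. So (iii) implies (i), and (i) implies (ii).

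It remains to prove the last assertion. If $\cL$ is not flexible, it follows from Theorem \ref{thm:sosc} and Lemma \ref{lem:red}(d). So let $\cL$ be flexible and violate (iii).

\emph{Step 1: choice of the data.} We find a nonzero PSD matrix $S\in\cL$ with range $W$, a matrix $Z\in\cL^\perp$ and a unit vector $u\perp W$ such that
\begin{equation}\label{data}
ZS=0,\qquad u^TZu=1,\qquad\text{every PSD element of $\cL_W$ is a multiple of $S$}.
\end{equation}
Suppose first that the elements of $\cL^\perp$ have a common null vector $w\ne0$. Take $S=ww^T$. Suitable $Z$ and $u$ exist because $\cL^\perp\ne\{0\}$.

Otherwise $\cL$ is its own core, and $\cL\cap S^q_+=\R_+S$ with $S\neq 0$ by Theorem \ref{thm:rigid}. The matrix $S$ is singular, by (F2) and because $\cL$ is not a PD line. By Lemma \ref{lem:lift}(b), $\cL|_{\ker S}$ has no nonzero PSD element. By (F1) and \eqref{dual}, some $Z\in\cL^\perp$ satisfies $ZS=0$ and is PD on $\ker S$. Take any unit vector $u\in\ker S$ and rescale $Z$.

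\emph{Step 2: a noncritical multiplier.} Put $V=W+\R u$, and let $\bar Y$ be the orthogonal projection onto $V^\perp$. Write $S=A\xi_0$ with $\xi_0\perp\ker A$. Fix a unit vector $w\in W$ and put
\[
D:=wu^T+uw^T,\qquad v:=A^*D,\qquad Q:=\Pi_{\ker A}+\frac{v\xi_0^T+\xi_0v^T}{\|\xi_0\|^2},
\]
where $\Pi_{\ker A}$ is the orthogonal projection. Let $f$ be as in Lemma \ref{lem:bad}. Since $v$ is orthogonal to $\xi_0$ and to $\ker A$, we have $Q\xi_0=v$ and $Q\zeta=\zeta$ for $\zeta\in\ker A$.

Let $\xi\in C$ and $\eta$ satisfy \eqref{crit}. Then $A\xi$ is PSD with range in $V$. As $Z|_V=uu^T$, we have $u^T(A\xi)u=\ip{Z}{A\xi}=0$. So the range of $A\xi$ lies in $W$. By \eqref{data}, $\xi=a\xi_0+\zeta$ with $a\ge0$ and $\zeta\in\ker A$. The equation $av+\zeta=A^*\eta$ gives $\zeta=0$ and $\eta-aD\in\cL^\perp$.

Suppose that $a>0$. From $\eta|_V\succeq0$ and $\ip{\eta}{S}=0$ we obtain $\eta|_V\in\R uu^T$. By Lemma \ref{lem:lift}(a), there is $B\in\cL$ with $\rge(B-D)\subseteq W$. Then
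\[
0=\ip{\eta}{B}=a\ip{D}{B}=2a,
\]
a contradiction. So $\xi=0$, and the multiplier is noncritical.

\emph{Step 3: failure of the error bound.} The matrix $\widehat Y_t:=\bar Y+tZ$ annihilates $W$. On $W^\perp$ its least eigenvalue is $t+O(t^2)$. So for small $t>0$ it is PSD with range $W^\perp$, and $\|\widehat Y_t^\dagger\|=O(1/t)$. Put
\[
T_t:=I+t^2wu^T\widehat Y_t^\dagger=I+O(t),\qquad Y_t:=T_t\widehat Y_tT_t^T,\qquad X_t:=t^2T_t^{-T}ST_t^{-1}.
\]
Then $0\preceq X_t\perp Y_t\succeq0$, $X_t=t^2S+O(t^3)$, and
\[
Y_t=\bar Y+tZ+t^2D+t^4(u^T\widehat Y_t^\dagger u)ww^T .
\]
The last term is $O(t^3)$. Lemma \ref{lem:bad} with $\xi=\xi_0$ and Lemma \ref{lem:red}(a) complete the proof.
\end{proof}

\begin{example}
A block arrow space in $S^q$ has dimension $1$ or at least $q+1$. Its codimension is $\ell(\ell+1)/2-1\in\{0,2,5,9,\dots\}$. Hence, under the RCQ, the SOSC fails to give \eqref{ebx} for some objective whenever $2\le\dim\cL\le q$, or whenever $\cL$ has codimension one. The smallest case is $G(x)=\diag(x_1,x_2)$ at the origin, which is the constraint of \cite[Example 4.54]{BS}. The multiplier in that example satisfies the SOSC and is therefore noncritical, although Example 3.2 of the January 2018 version of \cite{ZZ} lists it as critical.
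\end{example}

\begin{example}
The classes in Theorems \ref{thm:sosc} and \ref{thm:nc} are different. Let $\bar x=0$ and
\[
G(x)=\begin{bmatrix}x_1&x_2&x_3\\x_2&x_4&0\\x_3&0&x_4\end{bmatrix}.
\]
This constraint also appears, with another objective, in \cite[Example 3.8]{ZD}. Here $\cL$ is a block arrow space, so the SOSC always implies \eqref{eb}. This applies to $f(x)=x_4+\|x\|^2$, whose multipliers are not unique and are never strictly complementary. On the other hand, the proof of Theorem \ref{thm:nc} with $S=e_1e_1^T$, $u=e_2$ and $Z=\diag(0,1,-1)$ gives $f(x)=x_4+2x_1x_2$. For this objective, $\bar y=-e_3e_3^T$ is noncritical and \eqref{ebx} fails.
\end{example}

\section{Affine constraints with an arbitrary constant term}
Let $G(x)=\cG x+M$, where $\cG:\R^n\to S^m$ is linear, and put $\cA:=\rge\cG$. At a feasible point we have $\cL=\cA|_V$ with $V=\ker G(\bar x)$. Every subspace $V$ occurs as $M$ varies.

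Under strict feasibility, the block arrow spaces are already singled out by the nearest point problem, and the exponent $2/3$ is attained exactly.

\begin{theorem}\label{thm:proj}
Suppose that $\cA$ contains a PD matrix. Let $x(c,M)$ be the projection of $c\in\R^n$ onto $\{x:\cG x+M\succeq0\}$.
\begin{description}
\item[(a)] If $\cA$ is congruent to a block arrow space, then for each fixed $(c,M)$,
\[
\|x(c',M')-x(c,M)\|=O(\|c'-c\|+\|M'-M\|)\quad\text{as }(c',M')\to(c,M).
\]
\item[(b)] Otherwise there are $c$, $H\in S^m$ and $\kappa_1,\kappa_2>0$ such that, for all small $\varepsilon>0$,
\[
\kappa_1\varepsilon^{2/3}\le\|x(c,\varepsilon H)-x(c,0)\|\le\kappa_2\varepsilon^{2/3}.
\]
\end{description}
\end{theorem}

\begin{proof}
Take $f(x)=\frac12\|x-c\|^2$, and let $\cG x^0\succ0$. For bounded data $(c,M)$, a fixed large multiple of $x^0$ is strictly feasible. So the solutions are bounded and multipliers exist. The multipliers are bounded too, as one sees by pairing the stationarity equation with $x^0$.

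(a) Property (iii) of Corollary \ref{cor:arrow} passes from $\cA$ to each $\cA|_V$, by \eqref{dual}. Every multiplier satisfies the SOSC. If the estimate failed along a sequence, a subsequence of the corresponding KKT points would converge to a KKT point for $(c,M)$ at which \eqref{ebx} fails. This contradicts Theorem \ref{thm:sosc}.

(b) By Corollary \ref{cor:arrow}, $\cA$ is not flexible. Take $S=\cG\xi_0$, $b$, $\bar Y$ and $Y_t$ as in the proof of Theorem \ref{thm:sosc}; see \eqref{Yt}. Put $c=-\cG^*\bar Y$ and $H=-\left[\begin{smallmatrix}0&b\\b^T&0\end{smallmatrix}\right]$. Then $x(c,0)=0$. For $M=\varepsilon H$, the dual problem is to maximize
\[
d(Y)=2\varepsilon\ip{b}{Y_{12}}-\tfrac12\|\cG^*(Y-\bar Y)\|^2
\]
over $Y\succeq0$. A maximizer $Y^\varepsilon$ gives $x_\varepsilon:=x(c,\varepsilon H)=\cG^*(Y^\varepsilon-\bar Y)$.

We have $d(Y_t)=2\varepsilon t\|b\|^2-O(t^4)$. Taking for $t$ a small fixed multiple of $\varepsilon^{1/3}$ shows that $d(Y^\varepsilon)\ge c_1\varepsilon^{4/3}$ with $c_1>0$. On the other hand, $\ip{S}{Y^\varepsilon}=\ip{\xi_0}{x_\varepsilon}$, so $Y^\varepsilon_{11}=O(\|x_\varepsilon\|)$. As $Y^\varepsilon$ is PSD and bounded, $Y^\varepsilon_{12}=O(\|x_\varepsilon\|^{1/2})$. Consequently, for some $c_2>0$,
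\[
c_1\varepsilon^{4/3}+\tfrac12\|x_\varepsilon\|^2\le c_2\,\varepsilon\|x_\varepsilon\|^{1/2}.
\]
The two terms on the left give the lower and the upper bound, respectively.
\end{proof}

The last theorem needs no constraint qualification.

\begin{theorem}\label{thm:affine}
Noncriticality is equivalent to \eqref{eb} for every constant term $M$, every feasible point, every objective and every multiplier if and only if $\cA$ is congruent to one of the standard spaces
\[
\{0\},\qquad\R I_m,\qquad\{B\in S^m:\tr B=0\},\qquad S^m,
\]
or to one of the three sporadic spaces formed by the matrices
\begin{equation}\label{spor}
\begin{bmatrix}a&0\\0&-a\end{bmatrix},\qquad
\begin{bmatrix}a&0&b\\0&a&c\\b&c&-a\end{bmatrix},\qquad
\begin{bmatrix}a&0&b&-c\\0&a&c&b\\b&c&-a&0\\-c&b&0&-a\end{bmatrix},\qquad a,b,c\in\R .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:nc}, the property in question holds if and only if each $\cA|_V$ is \emph{full} (that is, contains all forms on $V$), or is a PD line, or has no nonzero PSD element. By (F2), this amounts to the following condition.
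\begin{description}
\item[(P)] For every subspace $V$, if $\cA|_V$ has a nonzero singular PSD element, then $\cA|_V$ is full.
\end{description}
Condition (P) is invariant under congruence and passes to restrictions. Put $\cZ:=\cA^\perp$. By \eqref{dual} and (F1), (P) says that each $\cZ_V$ is zero, or is the orthogonal complement of a PD line, or has an element that is PD on $V$.

\emph{Sufficiency.} Condition (P) is clear for the standard spaces and for the first space in \eqref{spor}. The second space is a restriction of the third. With $\R^4=\mathbb C^2$, the third consists of the traceless Hermitian forms
\[
a(|z_1|^2-|z_2|^2)+2\,{\rm Re}(\lambda\bar z_1z_2),\qquad\lambda=b+ic .
\]
Its nonzero elements have two positive and two negative real eigenvalues. So only real planes $V$ need to be checked. If $\cA|_V$ is not full, some nonzero element vanishes on $V$, because $\dim\cA=3$. After a unitary change of variables and a scaling, this element is $|z_1|^2-|z_2|^2$. Then $V$ is given by $z_2=\omega z_1$ or by $z_2=\omega\bar z_1$, with $|\omega|=1$. The restricted forms are $2\,{\rm Re}(\lambda\omega)|z_1|^2$ or $2\,{\rm Re}(\lambda\omega\bar z_1^2)$. None of them is both nonzero and singular.

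\emph{Necessity.} Let $\cA$ satisfy (P) and not be congruent to a standard space. Then $\cA\ne\{0\}$, all nonzero elements of $\cA$ are indefinite, $\cZ$ has a PD element, and $\dim\cZ\ge2$. For $m=2$ this gives the first space in \eqref{spor}. So let $m\ge3$. We will use the following bound:
\begin{equation}\label{count}
\text{if $0\ne B\in\cA$ has exactly $k\ge2$ nonnegative eigenvalues, then }\dim\cA\ge\binom{k+1}{2}.
\end{equation}
By (P), it suffices to find a $k$-dimensional subspace on which $B$ is nonzero, singular and PSD. Take the span of eigenvectors for the nonnegative eigenvalues. If $B$ is nonsingular, first add to one of them a multiple of an eigenvector for a negative eigenvalue, chosen so that the form $B$ vanishes at the sum.

\emph{Step 1: $\cZ$ has no element of rank one.} Suppose that $vv^T\in\cZ$ with $v\neq0$, and let $0\ne B\in\cA$. No restriction of $\cA$ to a plane through $v$ is full. By (P), $w^TBv=0$ therefore implies $w^TBw=0$. Hence $Bv\ne0$. So $B\mapsto Bv$ embeds $\cA$ in $v^\perp$, and $\dim\cA\le m-1$. But the form $B$ vanishes on the hyperplane $(Bv)^\perp$, so it has $m-1$ nonnegative eigenvalues. This contradicts \eqref{count}.

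\emph{Step 2: $\cA|_U$ is a PD line for some plane $U$.} Choose $V$ minimal such that $\dim\cZ_V\ge2$ and $\cZ_V$ has an element $E$ that is PD on $V$. By Step 1 and (F2), $\dim V\ge3$. Take $Z\in\cZ_V\setminus\R E$, and consider its eigenvalues relative to $E$ on $V$.

The least eigenvalue $\lambda_1$ is simple. Otherwise $Z-\lambda_1E$ would be a nonzero singular PSD element of $\cZ_{V'}$ for some hyperplane $V'$ of $V$. By (P), $\cZ_{V'}$ would then also have a PD element, contrary to minimality. In the same way, the largest eigenvalue is simple. So there is an eigenvalue $\lambda$ strictly between them.

The matrix $Z-\lambda E$ is indefinite, and its range $V''$ is a proper subspace of $V$. The space $\cZ_{V''}$ is nonzero, and by minimality it has no PD element. Hence $\cA|_{V''}$ is a PD line. Let $U$ be any plane in $V''$.

\emph{Step 3: subspaces containing $U$, and the case $m=3$.} Fix $B\in\cA$ with $B|_U\succ0$. If $V\supseteq U$, then $\cA|_V$ is not full. By (P), $B$ is nonsingular on each three-dimensional $V\supset U$. So $B$ is definite on the $B$-orthogonal complement of $U$. It is negative definite there, because $B$ is indefinite. Thus, for every $V\supsetneq U$, the space $\cA|_V$ is neither full nor a PD line, and $\cZ_V$ has a PD element $E_V$.

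If $\dim V=3$, then $\dim\cA|_V\ge3$ by \eqref{count} applied to $\cA|_V$. Since $\dim\cZ_U=2$, we conclude that
\begin{equation}\label{three}
\dim\cA|_V=3,\qquad\cZ_V=\cZ_U+\R E_V .
\end{equation}
Let $m=3$. A congruence makes $\cZ_U=\{\diag(X,0):\tr X=0\}$. A further congruence fixing $\cZ_U$ makes $E_V=\diag(E_1,\tr E_1)$. Then $\cZ=\{\diag(X,\tr X):X\in S^2\}$, and $\cA$ is the second space in \eqref{spor}.

\emph{Step 4: the case $m=4$.} For a unit vector $u\perp U$ and $V=U+\R u$, the restriction $E_V|_{U^\perp}$ is a positive multiple of $uu^T$. So $\cZ|_{U^\perp}$ is full, $\dim\cZ\ge3+\dim\cZ_U=5$, and $\dim\cA\le5$. By \eqref{count}, applied to an element and to its negative, every nonzero element of $\cA$ has two positive and two negative eigenvalues. Such a form cannot vanish on a hyperplane. So $\dim\cA=3$, by \eqref{three}.

The elements vanishing on $U$ therefore form a two-dimensional space. We can choose coordinates in which $U$ is the first coordinate plane, $B|_U=I$, and this space has a basis
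\[
B_0=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad B_1=\begin{bmatrix}0&F_1\\F_1^T&H_1\end{bmatrix}.
\]
Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $V_\theta=\{(v,\theta Jv):v\in\R^2\}$. An element $\left[\begin{smallmatrix}aI&F\\F^T&H\end{smallmatrix}\right]$ of $\cA$ restricts on $V_\theta$, in the coordinate $v$, to
\begin{equation}\label{rest}
aI+\theta(FJ+J^TF^T)+\theta^2J^THJ .
\end{equation}
The form $B_0$ vanishes on each $V_\theta$. So $\cA|_{V_\theta}$ is never full, and by (P) it has no nonzero singular element. For small $\theta$ it contains the PD form $B|_{V_\theta}$, and hence is a line.

Put $\Sigma=F_1J+J^TF_1^T$. If $\Sigma=0$, then $F_1=\tau I$ for some $\tau$, and $B_1-\tau B_0$ is a nonzero singular element of $\cA$. This is impossible, so $\Sigma\ne0$. For small $\theta\ne0$, the matrix $\Sigma+\theta J^TH_1J$ is proportional to $B|_{V_\theta}$. Letting $\theta\to0$ gives $\Sigma=\sigma I$ with $\sigma\ne0$. Since $\sigma I+\theta J^TH_1J$ is never both nonzero and singular, $H_1$ is a multiple of $I$.

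It follows that $\cA|_{V_\theta}=\R I$ for small $\theta\ne0$. By \eqref{rest}, every element of $\cA$ has $H\in\R I$ and $F\in\spn\{I,J\}$. Thus $\cA$ is a hyperplane in the four-dimensional space of Hermitian forms on $\mathbb C^2$. It has no nonzero PSD element, so it is orthogonal to a PD Hermitian form. A complex congruence turns it into the space of traceless forms, which is the third space in \eqref{spor}.

\emph{Step 5: $m\ge5$ is impossible.} Step 4 applies to $\cA|_V$ for each four-dimensional $V\supset U$. So the nonzero elements of these restrictions are nonsingular. Let $B'\in\cA$ satisfy $B'|_U=0$. As $\dim U^\perp\ge3$, there is $0\ne u\in U^\perp$ with $B'u\perp U$. Then $B'|_V$ is singular, and hence zero, for each four-dimensional $V\supset U+\R u$. These subspaces cover $\R^m$, so $B'=0$. Hence $\dim\cA=1$, which contradicts \eqref{three}.
\end{proof}

\section{Conclusion}
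For a single smooth matrix inequality, we have found the weakest conditions on the constraint under which the two basic error bound theorems of NLP hold for every objective. Under the RCQ, noncriticality characterizes the error bound for all objectives only if the constraint is nondegenerate or its compressed linearization amounts to one scalar inequality. The SOSC suffices for all objectives on the larger class of block arrow constraints, and on no other constraints satisfying the RCQ. For all remaining constraints, some further assumption involving the objective, such as strict complementarity, cannot be avoided.

Throughout, the perturbation $p_2$ ranges over the whole space $S^m$. Problems with several matrix blocks, in which only the blocks are perturbed, contain NLP as a special case and are not covered by our classification.

\end{document}
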